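# On the Price of Superefficiency for Adaptive Ridge Classification Rules

Claude

*Autonomous unpublished manuscript*

An observation is to be assigned to one of two equally likely $p$-variate normal populations with a common unknown covariance matrix, using two training samples of size $N/2$. Loh (1993) derived a large sample formula for the best ridge parameter. Its denominator vanishes when the mean difference is an eigenvector of the covariance matrix, which is where his simulations show the largest gains over the usual linear discriminant rule. Ridge rules can be superefficient at such points. We ask how much they must then lose elsewhere.

Let $p\ge2$ be fixed, and take a point at which the mean difference spans the leading principal axis of the mixture of the two populations. Among translation invariant adaptive ridge rules that lower the error rate there by order $1/N$, the smallest worst case increase in error rate has exact order $N^{-1-\nu/2}$ if $\nu>2$, and $1/N$ if $\nu\le2$. Here $\nu\in[1,p-1]$ is an explicit function of the eigenvalues and need not be an integer. A closed form ridge parameter attains these orders. For general translation invariant linear rules through the midpoint of the sample means, $\nu$ is replaced by $p-1$.

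*Some key words:* Linear discriminant analysis; Ridge classification rules; Error rate; Superefficiency; Stein effect; Kiefer–Schwartz prior.

## 1 Introduction

Let two independent training samples, each of size $N/2$, be drawn from $N_p(\mu^{(1)},\Sigma)$ and $N_p(\mu^{(2)},\Sigma)$, with $\Sigma$ nonsingular. A new observation $X$ comes from either population with probability $1/2$. Throughout, $p\ge2$ is fixed and $N\to\infty$. Write $\bar X^{(1)},\bar X^{(2)}$ for the sample means and $S$ for the pooled unbiased covariance estimate, and put

$$\delta=\mu^{(1)}-\mu^{(2)},\quad \beta=\Sigma^{-1}\delta,\quad \Delta^2=\delta'\beta,\quad \Gamma=\Sigma+\tfrac14\delta\delta',\quad\theta=(\delta,\Sigma),$$

$$d=\bar X^{(1)}-\bar X^{(2)},\quad D_j^2=d'S^{-j}d,\quad T=\tfrac{N-2}{N}S+\tfrac14dd'.$$

Thus $\Gamma$ is the covariance matrix of the mixture and $T$ is its sample version. We also write $\varepsilon=N^{-1/2}$ and $[x]=x/|x|$.

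By a *linear rule* we mean one that chooses the first population when $\{X-(\bar X^{(1)}+\bar X^{(2)})/2\}'b\ge0$. Here $b\ne0$ is a possibly randomized function of the training data that is unchanged by a common translation of them. Such a $b$ is independent of the midpoint, and by sufficiency it is a randomized function of $(d,T)$. Its error rate is

$$\operatorname{Err}(b,\theta)=EL(b),\qquad L(b)=\Phi\{-\kappa b'\delta/(b'\Sigma b)^{1/2}\},\qquad \kappa=\tfrac12(1+1/N)^{-1/2}.$$

The usual rule of Anderson (1951) is given by $b_0=T^{-1}d$, a positive multiple of $S^{-1}d$. A *ridge rule* (Friedman 1989) is a linear rule with

$$b=\{(1-\hat\lambda)S+\hat\lambda p^{-1}(\operatorname{tr}S)I\}^{-1}d,\qquad 0\le\hat\lambda\le1. \tag{1}$$

This covers the choice of $\hat\lambda$ by cross-validation or bootstrap. It also covers the rule *ASYMP* of Loh (1993), which truncates to $[0,1]$ the quantity

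$$\frac{p}{\operatorname{tr}S}\cdot\frac{4N^{-1}(\operatorname{tr}S^{-1}-pD_2^2/D_1^2)+(N-2)^{-1}(D_1^2\operatorname{tr}S^{-1}-D_2^2)}{D_3^2-D_2^4/D_1^2}. \tag{2}$$

The expansion behind (2) concerns ridge parameters of order $1/N$ and error rate differences of order $N^{-2}$. However, the population value of the denominator is zero when $\delta$ is an eigenvector of $\Sigma$, as it is throughout four of Loh's six tables. At such points a ridge rule can improve on $b_0$ by order $1/N$, which is the order of the whole excess of $b_0$ over the Bayes error.

We say that a sequence of rules *gains at* $\theta$ if

$$\liminf N\{\operatorname{Err}(b_0,\theta)-\operatorname{Err}(b,\theta)\}>0.$$

Its *price* is

$$\Lambda_N=\sup_\theta\{\operatorname{Err}(b,\theta)-\operatorname{Err}(b_0,\theta)\},$$

where the supremum is over all $\delta$ and all nonsingular $\Sigma$. Taking $\delta=0$ shows that $\Lambda_N\ge0$. This article asks how small the price of a gain can be.

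Earlier work on ridge rules addresses other questions. Loh (1997) compared the asymptotic error rates of a general class of adaptive ridge rules with that of $b_0$. Dobriban and Wager (2018) and Wang and Jiang (2018) found limiting error rates when $p$ grows with $N$.

The closest work is in decision theory. Bickel (1983) and Brown and Low (1996) studied the cost of estimating well at a point. Following James and Stein (1961), Hansen (2016) showed that shrinkage can lower local asymptotic risk at no first order cost. His condition, like that of Bock (1975), is that a trace exceed twice a largest eigenvalue, and our condition $\nu>2$ is of this kind. First order theory does not measure a cost that is $o(1/N)$. In the other direction, Das Gupta (1965) and Kiefer and Schwartz (1965) proved admissibility results for classical classification rules, but these give no rate. We know of no earlier determination of the order of $\Lambda_N$.

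Call $\theta$ *aligned* if $\delta\ne0$ spans the eigenspace of the largest eigenvalue of $\Gamma$. This holds whenever $\delta$ is a leading eigenvector of $\Sigma$. In particular it holds for $\Sigma=I$ and throughout Loh's second configuration. Let $\ell_1\le\dots\le\ell_p$ be the eigenvalues of $\Gamma^{-1}$, and define

$$B=\frac{\Gamma^{-1}-\ell_1I}{\ell_p-\ell_1},\qquad \gamma_j=\frac{\ell_j-\ell_1}{\ell_p-\ell_1},\qquad \nu=\operatorname{tr}B=\sum_j\gamma_j.$$

At an aligned point, $0=\gamma_1<\gamma_2\le\dots\le\gamma_p=1$. Put

$$r_N(x)=\begin{cases}N^{-1}&\text{if }x\le2,\\ N^{-1-x/2}&\text{if }x>2.\end{cases}$$

**Theorem 1.** *Let $\theta_0$ be aligned, and let $\nu$ be computed at $\theta_0$.*

*(a) Every sequence of ridge rules that gains at $\theta_0$ has $\liminf\Lambda_N/r_N(\nu)>0$.*

*(b) Some sequence of ridge rules gains at $\theta_0$ and has $\Lambda_N=O(r_N(\nu))$.*

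*(c) Both statements hold for linear rules, with $r_N(p-1)$ in place of $r_N(\nu)$.*

Thus a gain at $\Sigma=I$ costs order $N^{-(p+1)/2}$ when $p\ge4$, and no linear rule obtains it at a smaller order than the best ridge rule.

To describe a rule that attains (b), let hats denote the above quantities computed from $T$ instead of $\Gamma$. By the Sherman–Morrison formula, (1) is a positive multiple of $(T+tI)^{-1}d$ for some $t\ge0$, or of $d$. Since $I+tT^{-1}$ is a multiple of $I+s\hat B$ with $s=t(\hat\ell_p-\hat\ell_1)/(1+t\hat\ell_1)$, the ridge rules are exactly those of the form

$$b\propto(I+s\hat B)^{-1}b_0,\qquad 0\le s\le\hat\ell_p/\hat\ell_1-1. \tag{3}$$

The corresponding ridge parameter is

$$\hat\lambda=\frac{s}{s+\{\hat\ell_p-(1+s)\hat\ell_1\}(N-2)(\operatorname{tr}S)/(Np)}.$$

Fix $m>1$ and $\nu_0\in[1,p-1]$. Let $a=\min\{1/2,(\nu_0-2)/2\}$ if $\nu_0>2$, and $a=1/2$ otherwise. Let $u_1,\dots,u_p$ be the coordinates of $u=[T^{-1/2}d]$ in the eigenbasis of $\hat B$. On the event

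$$\mathcal E=\{1/m\le D_1\le m,\ \ \hat\gamma_2\ge1/m,\ \ \hat\ell_p/\hat\ell_1\ge1+1/m,\ \ \hat\nu\ge\nu_0-1/\log N\},$$

take

$$s=s_0\,\rho^{-\hat\nu}\{2-\rho^{-a}+(\varepsilon\rho)^a\},\qquad \rho^2=1+\sum_{j\ge2}(Nu_j^2)^{1/\hat\gamma_j}, \tag{4}$$

and take $s=0$ off $\mathcal E$.

**Theorem 2.** *Let $\nu_0>2$, and let $s_0>0$ be small enough, depending only on $p,m,\nu_0$. Then rule (4) has $\Lambda_N=O(N^{-1-\nu_0/2})$. It gains at every aligned point with $1/m<\Delta<m$, $\gamma_2>1/m$, $\ell_p/\ell_1>1+1/m$ and $\nu\ge\nu_0$.*

Section 2 proves the upper bounds by integration by parts, in the manner of Stein (1981). Section 3 proves the lower bounds. It uses a prior of the type introduced by Kiefer and Schwartz (1965), with cutoffs like those of Brown (1971). Section 4 applies the results to *ASYMP*.

We close with a picture of where the exponent comes from. A gain is made in a cap of radius $N^{-1/2}$ on the sphere of discriminant directions, and it must be repaid elsewhere on that sphere. Ridge shrinkage contracts the $j$th coordinate at rate $\gamma_j$. Running this contraction backwards until the fastest coordinate is of order one enlarges the cap by a factor $N^{\nu/2}$. The repayment can be spread over that much room.

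## 2 Upper Bounds for the Price

A quantity is called *negligible* if it is $O(N^{-j})$ for every $j$. We write $P_u=I-uu'$. In this section $0<s_0\le1/(6m)$, and $c,C$ denote positive constants depending only on $p,m,\nu_0$.

The joint density of $(d,T)$ is proportional to

$$|\Sigma|^{-(N-1)/2}\,|T-\tfrac14dd'|^{(N-p-3)/2}\exp\{-\tfrac N2\operatorname{tr}\Sigma^{-1}T+\tfrac N4\beta'd-\tfrac N8\Delta^2\}. \tag{5}$$

Put $r=|T^{-1/2}d|$, so that $|T-dd'/4|=|T|(1-r^2/4)$. Given $(T,r)$, the vector $u$ therefore has the von Mises–Fisher density on the unit sphere, proportional to $\exp(K\omega'u)$, where

$$\omega=[T^{1/2}\beta],\qquad K=Nr|T^{1/2}\beta|/4.$$

The event $\mathcal E$ is determined by $(T,r)$, because $D_1$ is a function of $r$.

The statistic $D_1^2$ is a multiple of a noncentral $F$ variable and is stochastically increasing in $\Delta$. Hence $P(\mathcal E)$ is uniformly negligible for $\Delta\notin[1/(2m),2m]$. We may assume that $\Delta$ lies in this interval.

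Work on $\mathcal E$, and put $x=\varepsilon\rho$. The rule is $b\propto T^{-1/2}(u+g)$, where $g_j=-s\hat\gamma_ju_j/(1+s\hat\gamma_j)$. We have $s\le3s_0\rho^{-\hat\nu}\max(1,x^a)$ and $|\hat Bu|\le\min(1,\sqrt p\,x)$. Therefore

$$s\le3s_0\rho^{1-\hat\nu},\qquad |g|\le Cs_0\,\rho^{-\hat\nu}x. \tag{6}$$

In particular $s\le1/(2m)$, so $s$ lies in the range (3).

Regard $s$ and $g$ as $C^1$ functions of $u\in\mathbb R^p$, and let $\mathcal D=\sum_j\hat\gamma_ju_j\partial_j$. Then $|u_j\partial_js|\le Cs$ and $\mathcal D\rho=\rho-\rho^{-1}$. It follows that

$$\hat\nu s+\mathcal Ds=\rho^{-2}\hat\nu s+(1-\rho^{-2})\,as_0\rho^{-\hat\nu}(\rho^{-a}+x^a)\ \ge\ as_0\rho^{-\hat\nu}(\rho^{-a}+x^a). \tag{7}$$

If $\partial g$ denotes the Jacobian matrix of $g$, the divergence of $P_ug$ on the sphere is

$$\operatorname{div}(P_ug)=\operatorname{tr}\partial g-u'(\partial g)u-(p-1)u'g=-(\hat\nu s+\mathcal Ds)+O(s^2+|g|). \tag{8}$$

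The divergence theorem gives

$$-E(g'P_u\omega\mid T,r)=K^{-1}E\{\operatorname{div}(P_ug)\mid T,r\}. \tag{9}$$

Lemma 1 (see Appendix) provides an event $\mathcal A$ determined by $(T,r)$, with negligible complement, and a variable $Z\ge1$ whose moments on $\mathcal A$ are bounded. On $\mathcal A$ we have $c\le K/N\le C$ and

$$L(b)-L(b_0)\le-\alpha g'P_u\omega+C\varepsilon^2Z^2|g|+C|g|^2, \tag{10}$$

where $\alpha\in[c,C]$ is nonrandom. By (6)–(10), up to a negligible term, $\operatorname{Err}(b,\theta)-\operatorname{Err}(b_0,\theta)$ is at most

$$\varepsilon^2E\{-cs_0\rho^{-\hat\nu-a}+Cs_0^2\rho^{2-2\hat\nu}+s_0\rho^{-\hat\nu}(CZ^2x-cx^a);\ \mathcal A\cap\mathcal E\}.$$

The last term is positive only if $x\ge cZ^{-4}$. In that case it is at most $C\varepsilon^{\hat\nu}Z^2x^{1-\hat\nu}\le C\varepsilon^{\nu_0}Z^{4p}$. Thus, uniformly in $\theta$,

$$\operatorname{Err}(b,\theta)-\operatorname{Err}(b_0,\theta)\le\varepsilon^2E\{-cs_0\rho^{-\hat\nu-a}+Cs_0^2\rho^{2-2\hat\nu};\ \mathcal A\cap\mathcal E\}+C\varepsilon^{2+\nu_0}. \tag{11}$$

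Now take an aligned point that satisfies the four inequalities in Theorem 2. There $P(\mathcal E)\to1$, since $\hat\nu=\nu+O_p(\varepsilon)$. Both $u$ and the leading eigenvector of $T$ are within $O_p(\varepsilon)$ of $\pm[\delta]$, so $\rho=O_p(1)$. Hence

$$\liminf E(\rho^{-\hat\nu-a};\ \mathcal A\cap\mathcal E)>0, \tag{12}$$

and the left side does not depend on $s_0$.

If $\nu_0>2$, then $\hat\nu\ge2+a$ on $\mathcal E$ for large $N$, so that $\rho^{2-2\hat\nu}\le\rho^{-\hat\nu-a}$. For small $s_0$ the integrand in (11) is at most $-\frac12cs_0\rho^{-\hat\nu-a}$. Together with (12), this proves Theorem 2.

If $\nu_0\le2$, we use $\rho^{2-2\hat\nu}\le1$. Then (11) gives $\Lambda_N=O(1/N)$, and (12) gives a gain at the chosen point once $s_0$ is small enough. Taking $\nu_0=\nu$ and $m$ large proves Theorem 1(b) in both cases.

Finally, replace $\hat\gamma_2,\dots,\hat\gamma_p$ by 1, keeping the eigenvectors of $\hat B$. This defines a linear rule, and the argument applies unchanged with $\hat\nu=\nu_0=p-1$. This proves the upper bound in Theorem 1(c).

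## 3 Lower Bounds for the Price

**Proposition 1.** *Let $\theta_0$ be aligned. Suppose that, along a subsequence, the rules are ridge rules with $\Lambda_N=o(r_N(\nu))$, or linear rules with $\Lambda_N=o(r_N(p-1))$. Then $[b]-[b_0]=o_p(\varepsilon)$ under $\theta_0$ along that subsequence.*

This implies the lower bounds in Theorem 1. Indeed, $L$ is smooth on the sphere with its minimum at $[\beta]$, and $[b_0]-[\beta]=O_p(\varepsilon)$. The conclusion of the proposition therefore gives $N\{L(b_0)-L(b)\}\to0$ in probability. This variable is bounded above by $N\{L(b_0)-L(\beta)\}$, which is bounded in $L^2$. So the rules cannot gain at $\theta_0$.

In the proof, the symbols $u,\omega,g,Z,\rho,x,a$ are defined afresh. Constants $c,C$ may depend on $\theta_0$, but not on $N$ or on the numbers $R,M$ introduced below.

*The prior.* Rotate the coordinates so that $\Gamma$, evaluated at $\theta_0$, is diagonal with decreasing entries, and $\delta_0$ is a positive multiple of $e_1$. Put $t_0=\Delta_0^2/4$ and $c_0=2(1+t_0)^{1/2}$. For $\xi\in\mathbb R^p$ write $t=|\xi|^2$ and $\omega=[\xi]$, and define $\theta_\xi$ by

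$$\Gamma^{1/2}\Sigma_\xi^{-1}\Gamma^{1/2}=I+\xi\xi',\qquad \Gamma^{1/2}\beta_\xi=c_0\xi.$$

Then $\Delta_\xi^2=c_0^2t/(1+t)$, and the mixture covariance matrix at $\theta_\xi$ is

$$\Gamma^{1/2}\{I+(t_0-t)(1+t)^{-2}\xi\xi'\}\Gamma^{1/2}. \tag{13}$$

The point $\theta_0$ corresponds to $\xi=t_0^{1/2}e_1$. Give $\xi$ the density proportional to

$$(1+t)^{-(N-1)/2}\exp\{-N(1+t_0)/(2+2t)\},$$

which is proper for $N>p+1$. Under this prior $\omega$ is uniform and independent of $t$. By Laplace's method, $(t-t_0)/\varepsilon$ has a nondegenerate centered normal limit. By (5), the posterior distribution of $\xi$ is exactly

$$N_p(\hat\xi,\varepsilon^2\tilde T^{-1}),\qquad \tilde T=\Gamma^{-1/2}T\Gamma^{-1/2},\quad \hat\xi=\tfrac14c_0\Gamma^{1/2}b_0. \tag{14}$$

Unless a parameter value is named, probabilities now refer to the joint law of $\xi$ and the data. Put

$$u=[\hat\xi],\qquad g=[\Gamma^{1/2}b]-u,\qquad Z=1+\varepsilon^{-1}(|t-t_0|+\|\tilde T-I\|+|\xi-\hat\xi|).$$

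The length $|g|$ lies between two constant multiples of $|[b]-[b_0]|$. By rotational symmetry, $Z$ is independent of $\omega$. Laplace's method, (13), and the usual normal and Wishart tail bounds give

$$P(Z>z)\le Ce^{-cz},\qquad 0\le z\le N^{1/4}. \tag{15}$$

In particular $\mathcal G=\{Z\le N^{1/4}\}$ has negligible complement.

Write $y_j=\omega_j/\varepsilon$ for $j\ge2$. Let $\mu$ be $\varepsilon^{1-p}$ times the uniform distribution on the sphere. The cone joining the origin to a set $\{|\omega_j|\le h_j,\ j\ge2\}$ lies in a box with sides $2,2h_2,\dots,2h_p$. Consequently

$$\mu\{|y_j|\le l_j\text{ for all }j\ge2\}\le C\prod_{j\ge2}l_j. \tag{16}$$

*Two estimates.* For a function $k$ on the sphere, with spherical gradient $\nabla k$, define

$$\Psi(k)=g'\nabla k+C_1\varepsilon Z|g||\nabla k|,\qquad \mathcal B(k)=\mathcal G\cap\{\varepsilon^2\Psi(k)>c_1k|g|^2\}.$$

Here $k$ and $\nabla k$ are evaluated at $\omega$, and $c_1,C_1$ are the constants of Lemma 2. For large $N$,

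$$\Psi(k)>0\quad\text{and}\quad k|g|\le C\varepsilon^2|\nabla k|\qquad\text{on }\mathcal B(k). \tag{17}$$

Let $k=k_1k_2k_3$, where each factor takes values in $[0,1]$ and has Lipschitz constant $O(\sqrt N)$. Lemma 2 states that every linear rule satisfies

$$\int k^2E(N|g|^2\mid\omega)\,d\mu\le CN\Lambda_N\int k^2d\mu+C(I_1+I_2+I_3)+o(1), \tag{18}$$

where, with $k/k_i$ denoting the product of the other two factors,

$$I_i=\int(k/k_i)^2\,|\varepsilon\nabla k_i|^2\,P\{\mathcal B(k_i)\mid\omega\}\,d\mu.$$

Next let $J=\{j:\gamma_j=1\}$ and $J'=\{j:0<\gamma_j<1\}$. Let $e(T)$ be the leading eigenvector of $T$, with positive first coordinate. Put $\hat e=[\Gamma^{1/2}e(T)]$ and $\zeta_j=(u_j-\hat e_j)/\varepsilon$ for $j\ge2$. By Lemma 3(a), for fixed $y$ and $\omega_1>0$, the conditional law of $\zeta$ given $\omega$ tends to $N(y,V)$. The $J\times J$ block of $V$ is $\sigma^2I$ with $\sigma>0$.

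Suppose that the conclusion of Proposition 1 fails. Lemma 3(b) then gives a further subsequence and constants $\vartheta,c_2>0$ with the following property. For each large $R$, after a suitable orthogonal transformation of the rules,

$$\liminf\int_{U_R}E(N|g|^2\mid\omega)\,d\mu\ge c_2R^{-p}\exp\{(\vartheta R-R^2/2)/\sigma^2\}, \tag{19}$$

where $U_R=\{\omega_1>0,\ |y-(R+3/R)e_p|\le1/R\}$. An orthogonal transformation preserves $\Lambda_N$ and the class of ridge rules. We shall contradict (19) by applying (18) with functions $k$ that equal one on $U_R$. Write

$$\chi_M(z)=\min\{1,(2-\log z/\log M)_+\}.$$

*Linear rules.* Fix $R$. If $p\ge4$, take $k=1$. The right side of (18) is then $CN^{(p+1)/2}\Lambda_N+o(1)$, which tends to zero.

If $p\le3$, take $k_1=k_2=1$ and $k_3=\chi_M(|y|)$. By (16), $\int k^2d\mu$ is bounded in $N$, and summation over dyadic shells gives $I_3\le C/\log M$. Letting $N\to\infty$ and then $M\to\infty$ contradicts (19).

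*Ridge rules.* Put $\rho=|y_J|$, $x=\max(\rho-R,1/R)$, $a=\gamma_2/2$ and $x_0=R^{3/a}$. For $j\in J'$ define the widths

$$w_j(x)=\begin{cases}R^5x^2&\text{if }x\le x_0,\\ R^5x_0^2\,(x/x_0)^{\gamma_j}\{2-(x/x_0)^{-a}\}&\text{if }x>x_0.\end{cases}$$

Let $Q=\max_{j\in J'}|y_j|/w_j(x)$, with $Q=0$ if $J'$ is empty. Take

$$k_1=\min(1,Rx-1),\qquad k_2=e^{-(Q-1)_+},\qquad k_3=\begin{cases}1&\text{if }\nu>2,\\ \chi_M(\rho)&\text{if }\nu\le2.\end{cases}$$

Then $|\varepsilon\nabla k_1|\le R$ and $|\varepsilon\nabla k_2|\le CRQk_2$. Apply (16) to the sets $\{\rho\le z,\ Q\le l\}$ and sum over $l=1,2,\dots$. Since $|J|+\sum_{j\in J'}\gamma_j=\nu$, we obtain

$$\int_{\rho\le z}(1+Q)^2k_2^2\,d\mu\le R^Cz^\nu,\qquad z\ge R. \tag{20}$$

The support of $k$ has $\rho\le1/\varepsilon$, and it has $\rho\le M^2$ if $\nu\le2$. In both cases the hypothesis and (20) give $N\Lambda_N\int k^2d\mu\to0$.

If $\nu>2$ then $I_3=0$. Otherwise (20) and dyadic summation give $I_3\le R^C/\log M$. We fix $M>2R$ so large that this is at most $e^{-R^2/(2\sigma^2)}$.

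It remains to bound $I_1$ and $I_2$. By (3),

$$g=sF(s,u,\tilde B),\qquad F(s,u,B)=s^{-1}\{[(I+sB)^{-1}u]-u\},\qquad \tilde B=\Gamma^{1/2}\hat B\Gamma^{-1/2}.$$

The function $F$ extends smoothly to $s=0$. On $\mathcal G$ we have $s\le C$ and $\tilde B=B+O(\varepsilon Z)$. If $s=0$, neither $\mathcal B(k_1)$ nor $\mathcal B(k_2)$ occurs, so we assume $s>0$.

(i) *The region $x\le x_0$.* Fix $y$ with $\rho>R+1/R$. By the symmetry $(\xi,d)\mapsto(-\xi,-d)$, we may take $\omega_1>0$. Since $\tilde B\hat e=0$, we have $F(s,\hat e,\tilde B)=0$. Expanding about $\hat e$ gives

$$g_j=-\varepsilon\frac{s\gamma_j}{1+s\gamma_j}\zeta_j+o_p(s\varepsilon)\quad(j\ge2),\qquad g_1=o_p(s\varepsilon). \tag{21}$$

The second term of $\Psi(k_i)$ is $o_p(s)$ here. Let $\bar\zeta=y_J'\zeta_J/\rho$, whose limit law is $N(\rho,\sigma^2)$.

As $k_1$ increases with $\rho$, the inequality $\Psi(k_1)>0$ forces $\bar\zeta\le o_p(1)$. This has limiting probability at most $e^{-R^2/(2\sigma^2)}$.

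For $k_2$ we need only consider $Q>1$, and we may assume that the maximum in $Q$ is attained at a single index $j$. Then $|y_j|\ge R^3$ and $\nabla k_2=-k_2Q\nabla\log Q$. By (21),

$$g'\nabla\log Q=\frac{s}{1+s}\,\frac{2\bar\zeta}{x}-\frac{s\gamma_j}{1+s\gamma_j}\,\frac{\zeta_j}{y_j}+o_p(s).$$

If $\bar\zeta\ge x=\rho-R$ and $|\zeta_j-y_j|\le|y_j|/2$, the first two terms sum to at least $s/(2+2s)$. Hence, for large $R$,

$$\limsup P\{\mathcal B(k_2)\mid\omega\}\le2e^{-R^2/(2\sigma^2)}.$$

On $\{x\le x_0,\ Q\le l\}$ the vector $y$ is bounded, and $\mu$ has a bounded density in $y$ on each hemisphere, so Fatou's lemma applies. By (16), the contribution of $\{x\le x_0,\ Q>l\}$ tends to zero as $l\to\infty$, uniformly in $N$. Together with (20), this shows that the region $x\le x_0$ contributes at most $R^Ce^{-R^2/(2\sigma^2)}$ to $\limsup(I_1+I_2)$.

(ii) *The region $x>x_0$.* Here $\nabla k_1=0$. The part where $Q>(\log N)^2$ contributes a negligible amount to $I_2$. So let $1<Q\le(\log N)^2$, with the maximum attained at $j$. Then $\omega_i\to0$ uniformly for $i\in J'$, and so $\omega_1^2+|\omega_J|^2\ge1/2$ for large $N$. Put $\eta=\rho\,w_j'(x)/w_j(x)$. The definition of $w_j$ gives

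$$\gamma_j+\tfrac12ax^{-a}\le\eta\le3,\qquad |y_j|\ge Qx^{\gamma_j},\qquad |\varepsilon\nabla\log Q|\le Cx^{-\gamma_j}. \tag{22}$$

On $\mathcal G$ we have $g=G+O(s\varepsilon Z)$, where $G=sF(s,\omega,B)$. The $i$th coordinate of $P_\omega G$ is $\omega_i(q_i-\bar q)$, where

$$q_i=(1+s\gamma_i)^{-1}/|(I+sB)^{-1}\omega|,\qquad \bar q=\sum_i\omega_i^2q_i.$$

With $\bar\gamma=\omega'B\omega\in[0,1]$, we have $q_i-\bar q=s(\bar\gamma-\gamma_i)+O(s^2)$. Therefore

$$\begin{aligned}G'\nabla\log Q&=(q_j-\bar q)-\eta(q_p-\bar q)\\&\ge s\{(1-\gamma_j)\bar\gamma+\tfrac12ax^{-a}(1-\bar\gamma)\}-Cs^2\ \ge\ s(cx^{-a}-Cs).\end{aligned}$$

Using $|g|\le Cs$ and (22), we see that $\Psi(k_2)>0$ forces

$$cx^{-a}\le C(s+Zx^{-\gamma_j}). \tag{23}$$

We next bound $s$. Since $0<\gamma_j<1$,

$$|G|^2\ge\sum_{i<l}\omega_i^2\omega_l^2(q_i-q_l)^2\ge cs^2\omega_j^2(\omega_1^2+|\omega_J|^2).$$

Thus $|G|\ge cs\varepsilon Qx^{\gamma_j}$. On $\mathcal B(k_2)$, the second part of (17) gives $|g|\le C\varepsilon Q$, and so $|G|\le C\varepsilon QZ$. It follows that $s\le CZx^{-\gamma_j}$.

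Substitution in (23) yields $Z\ge cx^{\gamma_j-a}\ge cx^a$. By (15),

$$P\{\mathcal B(k_2)\mid\omega\}\le C\exp(-cx^a).$$

By (20) and dyadic summation, the region $x>x_0$ contributes at most $R^C\exp(-cR^3)+o(1)$ to $I_2$.

For large $R$, the upper limit of the right side of (18) is therefore at most $R^Ce^{-R^2/(2\sigma^2)}$. Since $k=1$ on $U_R$, (19) gives $c_2R^{-p}e^{\vartheta R/\sigma^2}\le R^C$, which is false for large $R$. This proves Proposition 1 and completes the proof of Theorem 1.

## 4 The Rule *ASYMP*

**Proposition 2.** *Let $p\ge2$. At $\Sigma=I$ and $\delta\ne0$, the rule ASYMP satisfies*

$$N\{\operatorname{Err}(b_0,\theta)-\operatorname{Err}(b,\theta)\}\to\frac\Delta4\,\phi\Big(\frac\Delta2\Big)\Big\{p-1-E\frac{(\chi^2_{p-1}-p+1)_+^2}{\chi^2_{p-1}}\Big\}>0,$$

*where $\phi$ is the standard normal density. Its price satisfies $\liminf N\Lambda_N>0$.*

*Proof.* The denominator of (2) equals $\min_c|S^{-1/2}(S^{-1}d-cd)|^2$. It is therefore $O_p(1/N)$ whenever $\delta$ is an eigenvector of $\Sigma$.

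Let $\Sigma=I$ and $\delta=\Delta e_1$. The vectors $(d_j/(\varepsilon\Delta))_{j\ge2}$ and $(S_{j1}/\varepsilon)_{j\ge2}$ converge in law to independent centered normal vectors $z$ and $w$, with $w\sim N_{p-1}(0,I)$. After multiplication by $N$, the numerator of (2) tends to $(p-1)\Delta^2$ and the denominator tends to $\Delta^2|w|^2$. Hence, in law,

$$\varepsilon^{-1}(b_j/b_1)_{j\ge2}\to z-\Big(1-\frac{p-1}{|w|^2}\Big)_+w.$$

For $b_0$ the limit is $z-w$. Thus *ASYMP* applies a positive part James–Stein factor to $w$.

The excess $L(b)-L(\beta)$ is asymptotic to $(\Delta/4)\phi(\Delta/2)$ times the squared angle between $b$ and $\beta$. That angle is at most $C(|d-\delta|+\|S-I\|)$, which gives uniform integrability and the stated limit.

For the price, take $\delta=e_1$ and $\Sigma=\operatorname{diag}(1,\dots,1,\tau)$, with $\tau<1$ so small that $\nu\le2$. This point is aligned, and $N$ times the numerator of (2) has a positive limit there. Hence $1/\hat\lambda$ and $1/s$ are $O_p(1)$. By the expansion (21) and Lemma 3(a), $g$ is not $o_p(\varepsilon)$ along any subsequence. Proposition 1 now gives the result. ∎

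Table 1 evaluates Theorem 1 for the spherical case and the second configuration of Loh's ten-dimensional experiment. For general linear rules the price is of order $N^{-5.5}$ in every row.

**Table 1.** Smallest order of the price of a gain by a ridge rule, for $p=10$, $\Delta^2=4$ and $\delta$ a leading eigenvector of $\Sigma$ (values rounded)

| Eigenvalues of $\Sigma$ | $\nu$ | Price |
|---|---|---|
| $(1,\dots,1)$ | 9 | $N^{-5.5}$ |
| $(50,1,\dots,1)$ | 9 | $N^{-5.5}$ |
| $(10,10,10,10,10,1,1,1,1,1)$ | 5.21 | $N^{-3.61}$ |
| $(20,20,20,5,5,5,5,1,1,1)$ | 3.77 | $N^{-2.88}$ |
| $(10,9,\dots,1)$ | 2.50 | $N^{-2.25}$ |
| $(512,256,\dots,1)$ | 1.99 | $N^{-1}$ |
| $(25,\dots,25,1)$ | 1.16 | $N^{-1}$ |
| $(10^9,10^8,\dots,1)$ | 1.11 | $N^{-1}$ |

## 5 Conclusion

With equal sample sizes and fixed dimension, a first order gain at an aligned point always has a price, and Theorem 1 gives its exact order. For ridge rules the exponent varies continuously with the spectrum while $\nu>2$, and it drops to one at $\nu=2$. The rule *ASYMP* pays at least order $1/N$ in every dimension $p\ge2$, although a gain at $\Sigma=I$ can be had for order $N^{-(p+1)/2}$ when $p\ge4$.

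These results concern orders only. We have not optimized constants, and the gain of rule (4) may be a much smaller multiple of $1/N$ than that of *ASYMP*. Unequal sample sizes and gains at points that are not aligned are not treated.

## 6 Appendix

**Lemma 1.** *With the notation of Section 2, there exist $\mathcal A$, $Z$ and $\alpha$ with the properties stated at (10), uniformly over all $\theta$ with $1/(2m)\le\Delta\le2m$.*

*Proof.* Let $H=T^{-1/2}\Sigma T^{-1/2}$ and $H_0=I-\Delta^2(4+\Delta^2)^{-1}\omega\omega'$. Define

$$\mathcal A=\{\|H-H_0\|+|K/N-\Delta^2/4|\le c\},\qquad Z=1+\varepsilon^{-1}(\|H-H_0\|+|u-\omega|),$$

with $c$ small. Put $E_0=\|\Gamma^{-1/2}T\Gamma^{-1/2}-I\|+|\Gamma^{-1/2}(d-\delta)|$. The law of $E_0$ depends on $\theta$ only through $\Delta$, and each moment of $E_0/\varepsilon$ is uniformly bounded.

When $E_0$ is small, the polar decomposition gives $T^{-1/2}\Gamma^{1/2}=U\{I+O(E_0)\}$ with $U$ orthogonal. If $T=\Gamma$ and $d=\delta$, then $H=H_0$, $u=\omega$ and $K/N=\Delta^2/4$. The factor $U$ rotates $H,H_0,u,\omega$ together, so

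$$\|H-H_0\|+|u-\omega|+|K/N-\Delta^2/4|\le CE_0$$

for small $E_0$. Thus $\mathcal A$ has negligible complement. Since $\varepsilon Z$ is bounded on $\mathcal A$, we also have $Z\le C(1+E_0/\varepsilon)$ there.

Finally, consider

$$f(v)=L(T^{-1/2}v)=\Phi\{-\kappa\Delta\,v'H\omega/(v'Hv\cdot\omega'H\omega)^{1/2}\}.$$

On $\mathcal A$ this is smooth in $(v,H)$, with bounded derivatives for $1/2\le|v|\le3/2$. Its gradient vanishes at $v=\omega$ for every $H$. For $H=H_0$ its Hessian at $\omega$ is $\alpha P_\omega$, with $\alpha=\kappa\Delta\phi(\kappa\Delta)(1+\Delta^2/4)$. Hence $\nabla f(u)=-\alpha P_u\omega+O(\varepsilon^2Z^2)$. As $|g|\le1/2$, Taylor's formula gives (10). ∎

**Lemma 2.** *With the notation of Section 3, there are constants $c_1,C_1>0$ such that (18) holds for every sequence of linear rules.*

*Proof.* Let $v=[\Gamma^{1/2}b]$ and $z=v'\xi$. At $\theta_\xi$,

$$L(b)=\Phi\big(-\kappa c_0z\{(1+t)(1+t-z^2)\}^{-1/2}\big).$$

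Let $\psi(t)=(1+t)^{-1/2}\exp(\kappa^2\Delta_\xi^2/2)$, which is bounded. Differentiation gives $\psi\,\partial L/\partial z=-A(t-z^2)$, where

$$A(w)=\kappa c_0(2\pi)^{-1/2}(1+w)^{-3/2}\exp\{\kappa^2c_0^2w/(2+2w)\}.$$

Put $Y=P_u\xi$. Since $g'u=-|g|^2/2$,

$$\psi\{L(b)-L(b_0)\}=\int_{v'\xi}^{u'\xi}A(t-z^2)\,dz=\bar A\,\{-g'Y+\tfrac12(u'\xi)|g|^2\},$$

where $\bar A$ is the average of the integrand. On $\mathcal G$ we have $\bar A\ge c$, $u'\xi\ge c$, $|\bar A-A(|Y|^2)|\le C|g|$ and $|Y|\le N^{-1/4}$. So for large $N$,

$$\psi\{L(b)-L(b_0)\}\ge c|g|^2-f_2(\xi)\quad\text{on }\mathcal G,\qquad f_2(\xi)=A(|Y|^2)\,g'Y. \tag{24}$$

Let $f_1(\xi)=\chi(t)k(\omega)^2$, where $\chi$ is smooth, takes values in $[0,1]$, equals one near $t_0$, and vanishes outside $(t_0/2,2t_0)$. By the definition of the price,

$$E\big(f_1\psi\{L(b)-L(b_0)\}\big)\le C\Lambda_NEk^2. \tag{25}$$

We use the Gaussian covariance identity (Houdré, Pérez-Abreu and Surgailis 1998). If $\xi,\xi^*$ are independent $N_p(\hat\xi,\Omega)$ vectors and $f_1,f_2$ are Lipschitz, then

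$$\operatorname{Cov}\{f_1(\xi),f_2(\xi)\}=\int_0^1E\{\nabla f_1(\xi)'\,\Omega\,\nabla f_2(\xi_q)\}\,dq,$$

where $\xi_q=\hat\xi+q(\xi-\hat\xi)+(1-q^2)^{1/2}(\xi^*-\hat\xi)$.

Apply this to the posterior (14). Because $Y=P_u(\xi-\hat\xi)$, the function $f_2$ is odd about $\hat\xi$ and has posterior mean zero. Its gradient is bounded and equals $A(0)P_ug+O(|g||Y|^2)$. On $\mathcal G$ we have $\nabla f_1=2t^{-1/2}k\nabla k$, while $t-t_0$, $\tilde T^{-1}-I$ and $u-\omega$ are all $O(\varepsilon Z)$. The mean of $|P_u\xi_q|^2$ over $\xi^*$ is $O(\varepsilon^2Z^2)$ there.

The contribution of $\mathcal G^c$ is negligible by the Cauchy–Schwarz inequality, since $\|\tilde T^{-1}\|$ has bounded second moment when $t$ is in the support of $\chi$. Hence, for a suitable $C_1$ and up to a negligible term,

$$E(f_1f_2)\le2A(0)t_0^{-1/2}\varepsilon^2E\{k\Psi(k);\mathcal G\}.$$

Both sides of (24) are bounded. Combining the last display with (24) and (25), we obtain, for some $c_1>0$ and up to a negligible term,

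$$E\{6c_1k^2|g|^2-\varepsilon^2k\Psi(k);\ \mathcal G\}\le C\Lambda_NEk^2.$$

Now $k\Psi(k)\le\sum_i(k/k_i)^2k_i\Psi(k_i)$. On $\mathcal G\setminus\mathcal B(k_i)$, the $i$th term multiplied by $\varepsilon^2$ is at most $c_1k^2|g|^2$. On $\mathcal B(k_i)$ it is at most $C\varepsilon^4(k/k_i)^2|\nabla k_i|^2$, by (17). Dividing by $\varepsilon^{p+1}$ gives (18). ∎

**Lemma 3.** *With the notation of Section 3, the following hold.*

*(a) Under $\theta_0$, $\zeta$ tends in law to $N(0,V)$, where the $J\times J$ block of $V$ is $\sigma^2I$ with $\sigma>0$. Given $\omega$, with $y$ fixed and $\omega_1>0$, the limit is $N(y,V)$.*

*(b) Suppose that $g$ is not $o_p(\varepsilon)$ under $\theta_0$. Then there are a subsequence and constants $\vartheta,c_2>0$ such that, for every large $R$, (19) holds for the rules $O_N'b(O_Nd,O_NTO_N')$, with suitable orthogonal matrices $O_N$.*

*Proof.* Let $W=\varepsilon^{-1}(d-\delta_0,S-\Sigma_0)$. For $h=(h_\delta,h_\Sigma)$, define the information norm by

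$$\|h\|^2=\tfrac14h_\delta'\Sigma_0^{-1}h_\delta+\tfrac12\operatorname{tr}\{(\Sigma_0^{-1}h_\Sigma)^2\}.$$

By (5), for bounded $h$ the log likelihood ratio of $\theta_0+\varepsilon h$ to $\theta_0$ is

$$\langle h,W\rangle-\tfrac12\|h\|^2+o_p(1). \tag{26}$$

As $\Sigma_0$ is diagonal, the coordinates $\delta_j$ and $\Sigma_{ij}$, $i\le j$, are mutually orthogonal for this inner product.

(a) The vector $u-\hat e$ is a smooth function of $(d,T)$ near $(\delta_0,\Gamma)$, and it vanishes there. Hence $\zeta$ is asymptotically linear in $W$.

If $t=t_0+\varepsilon\tau$, then $\theta_\xi=\theta_0+\varepsilon h(y,\tau)+o(\varepsilon)$ with $h$ linear. At the population values of $(d,T)$ under $\theta_\xi$, we have $u=\omega$ and, by (13), $\hat e=e_1+O(\varepsilon^2)$. So the limiting mean of $\zeta$ is $y$ for every $\tau$, and its covariance $V$ is the same as under $\theta_0$. Since $\tau$ is tight, the conditional limit follows.

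Orthogonal maps of the coordinates in $J$ fix $\theta_0$, so the $J\times J$ block of $V$ is scalar. It is nonzero because the mean of $\zeta_p$ varies with $y_p$.

(b) Let $\Pi$ be the plane of the coordinates $\delta_p$ and $\Sigma_{1p}$. The linearization of $\zeta_p$ involves only $d_p$ and $S_{1p}$. Thus $\zeta_p=\langle h^*,W\rangle+o_p(1)$ for some $h^*\in\Pi$ with $\|h^*\|=\sigma$. The vector $h(e_p,0)$ also lies in $\Pi$, and $\langle h^*,h(e_p,0)\rangle=1$ by (a).

Let $h^\circ\in\Pi$ be the derivative of $\theta_0$ under rotation in the $(e_1,e_p)$ plane. It is nonzero because $\delta_0\neq0$. Rotated points remain aligned, so the population value of $u-\hat e$ stays zero, and $\langle h^*,h^\circ\rangle=0$. Since $\Pi$ is two-dimensional,

$$h(e_p,0)=h^*/\sigma^2+c^\circ h^\circ$$

for some real $c^\circ$.

The variable $\zeta_p$ has a continuous limit law, and $W$ is tight. After reflecting the $p$th coordinate if necessary, there is therefore a $\vartheta>0$ such that, along a subsequence, the event

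$$\mathcal F=\{|g|\ge\vartheta\varepsilon,\ \ \zeta_p\ge\vartheta,\ \ \|W\|\le1/\vartheta\}$$

has probability at least $\vartheta$ under $\theta_0$.

Let $O_N$ be the rotation through the angle $-c^\circ R\varepsilon$ in the $(e_1,e_p)$ plane. For $\omega\in U_R$ and $|\tau|\le1/R$, the image of $\theta_\xi$ under $O_N$ has limiting local parameter

$$h(y,\tau)-c^\circ Rh^\circ=Rh^*/\sigma^2+O(1/R).$$

By (26), the probability of $\mathcal F$ at that point has lower limit at least a constant multiple of $\exp\{(\vartheta R-R^2/2)/\sigma^2\}$, with a constant that does not depend on $R$.

The transformed rule at $\theta_\xi$ has the same law of $|[b]-[b_0]|$ as the original rule at the rotated point. In the limit, $\mu(U_R)\ge cR^{1-p}$ and $P(|\tau|\le1/R)\ge c/R$. Fatou's lemma now gives (19). ∎
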